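# Decidable Recursion Removal for Tree Folds with Uninterpreted Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of iterative programs when neither the number of variables nor the amount of recomputation is bounded in advance. The specification is a *fold*, a structurally recursive program that combines the keys of a finite tree using uninterpreted functions. Its control is finite-state and does not test computed data, and every term it passes upward contains a key. We show that it is decidable whether some while program computes the same result on read-only trees without parent pointers. If one does, we synthesize one that runs in time polynomial in the height of the tree. If none does, every deterministic algorithm must inspect exponentially many nodes on some inputs. For finite-valued folds given by transition tables, the decision takes polynomial time. We also show that synthesis of coherent programs with no variable bound is undecidable under general regular preconditions.

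## 1 Introduction

A decision procedure for synthesis can report that no program meets a specification. How much that report tells us depends on which programs were considered.

Krogmeier, Mathur, Murali, Madhusudan and Viswanathan [7] gave such a procedure for programs with loops and uninterpreted functions. Their programs may have any size, but two restrictions remain. The set of variables is fixed in advance. The programs must also be *coherent* [9], so they may not recompute a term they have dropped. A negative answer leaves open whether one more variable, or a second pass over the input, would solve the problem.

Without these restrictions we meet a classical question: which recursive programs can be written with loops and finitely many variables? Paterson and Hewitt [12] exhibited one that cannot. The general question is undecidable, and structural sufficient conditions have been known since the 1970s [15, 17].

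*We decide this question for a class of structurally recursive programs on trees. The synthesized program may use any number of variables, recompute freely and compare pointers. It must terminate, and the user supplies no skeleton.*

The specifications are folds with finite control and uninterpreted data functions. A fold branches on node labels and on the finite states returned by its recursive calls. It does not branch on computed data, and each term it passes upward contains a key of the input. The class contains the tree form of the Paterson–Hewitt example and every tree property definable in monadic second-order logic (MSO). Inputs are read-only trees without parent pointers, and they may be restricted by a deterministic top-down precondition.

Our main result, Theorem 3, says that realizability of folds is decidable. It also gives a dichotomy. Either the fold has an iterative implementation running in time polynomial in the height of the input, or every deterministic algorithm must visit exponentially many nodes on some inputs, whatever memory it has.

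The proof first treats finite-valued folds (Theorem 2). We show that the only obstruction is a *snag*, a two-element pattern from the structure theory of finite algebras [6]. A snag hides the answer in any of exponentially many places of a very repetitive tree, and an iterative program can visit only polynomially many of them. If there is no snag, the answer can be computed by successive refinement, with boundedly many pending subtrees at each level. We then show that a fold with uninterpreted functions is realizable exactly when two computable finite interpretations of it are.

**Coherent programs.** Recomputation is essential: some realizable folds have no coherent implementation with any number of variables. We also prove that coherent synthesis without a variable bound is undecidable under arbitrary regular preconditions (Theorem 1).

## 2 Examples

**Example 1.** The Paterson–Hewitt program, written for trees, is

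```
eval(x) = if leaf(x) then g(key(x))
          else h(eval(left(x)), eval(right(x)))
```

Interpret keys as bits, `g` as the identity and `h` as disjunction. The program then asks whether some leaf has key 1. We will see that even this instance has no iterative implementation.

**Example 2.** Label each inner node of a binary tree according to whether its key is below, equal to or above a given value. Specify search by the fold that inspects the whole tree for the label "equal". On arbitrary trees this fold is unrealizable.

In a search tree, each label excludes "equal" from one or both subtrees. This is a deterministic top-down precondition. Under it the same fold is realizable, and our procedure produces a program that descends along the usual search path.

**Example 3.** Give each leaf of a binary tree a *steering bit* and a payload bit, and number children 0 and 1. A *route* starts at the root in mode 0 or 1. In mode $b$ it moves to child $b$. Its new mode is the steering bit of the leftmost leaf below the other child. *Route $b$* is the route that starts in mode $b$.

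The task is to return the payloads at the ends of both routes. An iterative program can follow one route, return to the root and follow the other. Section 4 shows that no coherent program solves the task.

**Example 4.** Consider a fold that returns two values $a$ and $b$. Both equal the key at a leaf. At an inner node,

$$a=g(\mathit{key},a_{\rm left}),\qquad b=h(a_{\rm left},b_{\rm right}).$$

The result is the value of $b$ at the root. This fold is realizable.

Now let it also return the parity of the number of leaves, and exchange $a$ and $b$ when that number is odd. The caller undoes the exchange. No iterative program can compute the parity, but the result is unchanged, so the fold is still realizable. A decision procedure must therefore discover which parts of the control affect the result.

## 3 Preliminaries

**Trees.** A *heap type* has finitely many sorts, one of which is the root sort, and finitely many labels $\sigma:s_1\times\dots\times s_r\to s$. Trees are finite and respect the sorts, and we assume that every sort has a tree. Sorts can express any precondition recognized by a deterministic top-down automaton, since a program can track that automaton's state for each of its pointers.

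We identify nodes with their addresses, which are words of child indices. A *context* is a tree with one hole. It is a *root context* if its root has the root sort.

A *data model* interprets a finite set of function symbols, including constants, over a nonempty universe. An *input* consists of a tree of the root sort, a data model, and a key from that model for each node.

**Folds.** A *fold* $F$ has finitely many states. Each state has a sort and a finite, possibly empty, list of registers.

For each label $\sigma$ and states $q_1,\dots,q_r$ of its argument sorts, the fold specifies a state $q$ of the result sort and a term for each register of $q$. The variables of these terms are the current key and the registers of the children. **Each such term must contain a variable.** Finitely many constant values can be kept in the state instead. Each state of the root sort also has an output term over its registers, which may be ground.

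Evaluating $F$ bottom-up on a tree $t$, with a separate variable $\mathit{key}_v$ for each node $v$, gives a term $F(t)$. The result on an input is the value of this term.

**Flowcharts.** We represent iterative programs as *flowcharts*, or equivalently as while programs with finitely many Boolean flags. A flowchart has a finite deterministic control graph and finitely many pointer and data variables. Its assignments are

$$x:=y,\quad x:=\mathit{child}_i(y),\quad d:=\mathit{key}(x),\quad d:=e,\quad d:=g(e_1,\dots,e_r).$$

It can test labels, test equality of pointers or of data, and return a data variable. Initially all pointers hold the root and all data variables hold its key. A missing child is `nil`, the children of `nil` are `nil`, and reading the key of `nil` has no effect.

A run *visits* a node if some pointer holds it. We often use the following observation: replacing subtrees whose roots are never visited does not change the run. It holds for every deterministic algorithm that reaches nodes by following child pointers from the root, even one with unlimited memory. "Algorithm" has this meaning throughout.

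### 3.1 The Synthesis Problem

**Definition 1.** A flowchart *realizes* a fold if it halts with the fold's result on every input. The realizability problem asks whether such a flowchart exists. The synthesis problem also asks for one.

A *query* is a map from trees of the root sort to a finite set, computed by a finite algebra. The algebra has a finite set for each sort, an operation table for each label and an output map on the root sort. A *pointer flowchart* has no data variables and returns an element of a finite set. A query is realizable if a pointer flowchart computes it.

Queries correspond to folds without registers. Every MSO sentence defines a query [16].

For a finite data model $M$, the *instance* $F_M$ is the query obtained by evaluating $F$ in $M$, with each key made part of its node's label. If $F$ is realizable, then so is $F_M$: the data variables can be stored in the control.

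## 4 Undecidability of Coherent Synthesis without a Variable Bound

A pointer flowchart is *single-pass* if, in every run, a visited node that ceases to be held is never held again. Coherent flowcharts are single-pass. Indeed, each node is denoted by exactly one term over the root, and the memoizing condition of [9] permits recomputing a term only while its value is held.

Single-pass runs have the following property.

> (†) If a node is unvisited now and is visited later, its lowest visited ancestor is held now.

This is because the run must later take a child of that ancestor.

**Lemma 1.** *Run a single-pass flowchart with $k$ pointers on a complete binary tree of height $k$, labeled as in Example 3. When it first visits a leaf, the steering bits can be chosen so that the end of one route is never visited. The same holds if this binary tree is part of a larger tree.*

*Proof.* Choose a leaf in each of the $k$ subtrees that branch off the path to the visited leaf. Their lowest visited ancestors are distinct from each other and from the visited leaf, which is held. So one of these ancestors is not held. By (†), the corresponding leaf $y$ is never visited.

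Let $b_1\cdots b_k$ be the address of $y$ in the binary tree. For each $i<k$, assign the steering bit $b_{i+1}$ to the leftmost leaf below $b_1\cdots b_{i-1}(1-b_i)$. These leaves are distinct, and no steering bit has been read yet. Route $b_1$ now ends at $y$. ∎

This proves the claim in Example 3. It also gives a way to force an irrevocable choice on a program, which Appendix A uses to simulate tilings.

**Theorem 1.** *Given regular tree languages $L_0,L_1$, it is undecidable whether some single-pass pointer flowchart returns $\beta$ on every tree of $L_\beta$, for $\beta=0,1$. The same holds for coherent pointer flowcharts.*

The precondition $L_0\cup L_1$ here is an arbitrary regular language. From now on, preconditions are given by sorts and flowcharts are unrestricted.

## 5 Synthesis of Flowcharts for Queries

### 5.1 Snags and Overview

Fix a query, and let $A$ be its minimal algebra, with $n$ elements. Thus every element is the value of a tree, and distinct elements of one sort give different answers in some root context.

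A *congruence* is an equivalence that relates only elements of the same sort and is compatible with all operations. We consider $A$ to be one of its own quotients.

**Definition 2.** A *snag* consists of elements $a\ne b$ of the same sort and a term $p(x,y)$ over the labels such that

$$p(b,b)=b,\qquad p(a,b)=p(b,a)=a.$$

The variables may occur several times. This is the 1-snag of Hobby and McKenzie [6]. Disjunction and addition modulo 2 both give snags, with $b=0$ and $a=1$.

**Theorem 2.** *For a query with minimal algebra $A$, the following are equivalent.*

1. *The query is realizable.*
2. *Some algorithm computes it while visiting a number of nodes polynomial in the height of the tree.*
3. *No quotient of $A$ has a snag.*

*These conditions are decidable in polynomial time from the operation tables. If they hold, one can construct a pointer flowchart without equality tests that runs in time polynomial in the height.*

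Sections 5.2 and 5.3 show that a snag rules out conditions 1 and 2. Sections 5.4 and 5.5 construct the flowchart when there is no snag.

### 5.2 Runs on Trees with Few Distinct Subtrees

Pointer equality lets a program distinguish different copies of the same subtree. The next lemma limits what it can gain from this. Its proof adapts the method of Cook and Rackoff for jumping automata [4].

**Lemma 2.** *For every pointer flowchart there is a polynomial $\rho$ such that each halting run on a tree with $D$ distinct subtrees has at most $\rho(D)$ steps.*

*Proof.* Suppose the flowchart has $k$ pointers and $s$ control states, and fix a halting run. The *profile* at a given time consists of the control state and, for each pointer, the subtree it points to or `nil`. There are at most $\Pi=s(D+1)^k$ profiles.

A *step* is an instruction together with its outcome. The profile determines the next step and the next profile, unless the instruction compares two non-nil pointers.

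For times $a\le b$ we partition the pointers into *blocks*, by induction on $b$.

- At $b=a$ all blocks are singletons.
- An assignment $x:=y$ or $x:=\mathit{child}_i(y)$ moves $x$ into the block of $y$.
- A successful equality test between non-nil pointers in different blocks merges those blocks. We call it a *surprise* relative to $a$.

Other steps leave the partition unchanged. Let $c(a,b)$ be the number of blocks. Induction on $b$ gives three facts.

(i) The number $c(a,b)$ never increases with $b$, and it decreases at every surprise. Hence there are fewer than $k$ surprises.

(ii) If $a\le a'\le b$, the partition for $(a',b)$ refines the partition for $(a,b)$.

(iii) The profile at $a$ and the times of the surprises determine all steps and profiles up to $b$. They also determine the *offset* $x^{-1}y$ of any two non-nil pointers in one block, where addresses are read in the free group on child indices.

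For (iii), assignments update offsets in a known way, and a surprise supplies the offsets between the two merged blocks. A comparison within a block is decided by its offset. A comparison between blocks succeeds exactly when it is a surprise.

Let $T_j$ be the largest value of $b-a$ with $c(a,b)\ge j$. The length of the run is $T_1$. We bound $T_j$ by downward induction on $j$. Put $L=0$ if $j=k$, and $L=T_{j+1}+1$ otherwise. Every interval of length $L$ then has at most $j$ blocks.

Suppose $c(a,b)\ge j$. For $a+L\le e\le b$ we have

$$j\ge c(e-L,e)\ge c(a,e)\ge c(a,b)\ge j.$$

So the partitions for $(e-L,e)$ and $(a,e)$ coincide. Moreover, no surprise relative to $a$ occurs between times $a+L$ and $b$.

Let the *window* $W_e$ consist of the profile at $e-L$ and the following $L$ steps. By (i) and (iii), there are at most $N=\Pi(L+1)^k$ different windows. For $e<b$, the window $W_e$ determines the next step. Comparisons of non-nil pointers within a block are decided by offsets, and those between blocks fail. Hence $W_e$ determines $W_{e+1}$.

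If the interval is long enough, its steps and profiles therefore become periodic by time $a+L+N$, with period at most $N$. One period acts on the non-nil pointers as a simultaneous assignment

$$x:=\pi(x)\,w_x,$$

where $\pi$ is a map on these pointers and each $w_x$ is a word of child indices.

The profile repeats, so the height of the subtree at each pointer is preserved. Thus $w_x$ is empty whenever $x$ lies on a cycle of $\pi$. Now $\pi^k(x)$ lies on a cycle and $\pi^{k+k!}=\pi^k$. So the configurations after $k$ and after $k+k!$ periods are identical.

A halting run cannot repeat a configuration. Therefore

$$T_j\le L+(1+k+k!)\,\Pi\,(L+1)^k.$$

Since $k$ and $s$ are fixed, these inequalities bound $T_1$ by a polynomial in $D$. ∎

### 5.3 Snags Force Recursion

**Lemma 3.** *Suppose a quotient of $A$ has a snag. For every $h\ge1$ there is a tree of height $O(h)$, with $O(h)$ distinct subtrees, on which every algorithm for the query visits at least $2^h/n^2$ nodes. In particular, the query is not realizable.*

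*Proof.* Let $a,b,p$ be the snag. Choose trees $t_a,t_b$ whose values in the quotient are $a,b$. Define

$$u_0=t_b,\qquad u_{h+1}=p(u_h,u_h).$$

For words $w$ over $\{x,y\}$, define

$$v_\varepsilon=t_a,\qquad v_{xw}=p(v_w,u_{|w|}),\qquad v_{yw}=p(u_{|w|},v_w).$$

In the quotient, every $u_h$ has value $b$ and every $v_w$ has value $a$. If $|w|=h$, then $v_w$ is obtained from $u_h$ by replacing copies of $t_b$ at a set $Z_w$ of nodes. The $2^h$ sets $Z_w$ are pairwise disjoint.

Fix a separating root context for each pair of distinct elements of $A$ of this sort. One of these contexts, say $C$, separates $u_h$ from $v_w$ for at least $2^h/n^2$ words $w$. On $C[u_h]$, a correct algorithm must visit a node of each corresponding $Z_w$. Otherwise it would have the same run on $C[v_w]$.

The tree $C[u_h]$ has height $O(h)$ and $O(h)$ distinct subtrees. Lemma 2 now rules out every pointer flowchart. ∎

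### 5.4 Without Snags, Few Subtrees Matter

A term is *linear* if each variable occurs at most once. A congruence is *minimal* if it differs from equality and properly contains no congruence other than equality.

**Lemma 4.** *Let $B$ be an algebra with at most $n$ elements, all of them values of trees. Suppose $B$ has no snag, and let $\alpha$ be a minimal congruence. The function defined by any linear term, restricted to any product of $\alpha$-classes, depends on at most $n^{2n}$ variables.*

*Proof.* **A graph on each class.** A *translation* is a map defined by a context. Consider the ordered pairs of distinct $\alpha$-related elements. Draw an arrow from one pair to another if a translation maps the first to the second. This relation is reflexive and transitive. Choose a strongly connected component $E$ with no outgoing arrows, and regard its pairs as undirected edges on $B$.

Translations map edges to edges or to single points. The connected components of this graph therefore form a congruence. It differs from equality and is contained in $\alpha$, so it equals $\alpha$. Thus every $\alpha$-class is connected.

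The choice of $E$ also gives the following, for either orientation of an edge.

> (∗) If a translation maps an edge $(c,c')$ to a pair $(d,d')$ with $d\ne d'$, then some translation maps $(d,d')$ to $(c,c')$.

**Sensitivity.** Let $f$ be the restricted function. Call coordinate $i$ *sensitive* at a point $z$ if moving $z_i$ along some edge changes $f(z)$. We claim that at most $n-1$ coordinates are sensitive at any point.

Otherwise, moves $z_i\to z_i'$ and $z_j\to z_j'$ in two different coordinates change $b=f(z)$ to the same value $a$. Fixing all coordinates but one gives a translation. So by (∗) there are translations $u,u'$ with

$$u(b)=z_i,\quad u(a)=z_i',\quad u'(b)=z_j,\quad u'(a)=z_j'.$$

In the term for $f$, substitute $u(x)$ at coordinate $i$ and $u'(y)$ at coordinate $j$. At every other coordinate $l$, substitute a tree with value $z_l$. The result is a snag, a contradiction.

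**A density bound.** The remaining steps adapt Simon's argument for Boolean functions [14]. Let $Z$ be a nonempty subset of a product of connected graphs, each with at most $n$ vertices. Suppose that at each point of $Z$, at most $e$ coordinates admit an edge move leaving $Z$. We claim that $Z$ has density at least $n^{-e}$.

We use induction on the number of factors, the empty product being trivial. Slice $Z$ by its last coordinate. If all slices are nonempty, apply the induction hypothesis to each. Otherwise some nonempty slice is adjacent to an empty one. That slice satisfies the hypothesis with $e-1$, so it alone contributes density at least $n^{-1}n^{-(e-1)}$.

**Counting variables.** Suppose $f$ depends on coordinate $i$. By connectivity, that coordinate has an edge $\{c,c'\}$ for which

$$Z=\{z: f(c,z)\ne f(c',z)\}$$

is nonempty. Here $z$ ranges over the other coordinates. A move leaving $Z$ changes $f(c,z)$ or $f(c',z)$, so the density bound applies with $e=2(n-1)$.

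Coordinate $i$ is therefore sensitive on at least an $n^{-(2n-1)}$ fraction of all points. The average number of sensitive coordinates is at most $n-1$. Hence $f$ depends on at most $n^{2n}$ coordinates. ∎

### 5.5 Synthesis Procedure

Choose a maximal chain of congruences

$$\alpha_0\subsetneq\alpha_1\subsetneq\dots\subsetneq\alpha_m.$$

Here $\alpha_0$ is equality, $\alpha_m$ relates all elements of the same sort, and $m<n$. If some $A/\alpha_i$ has a snag, Lemma 3 applies. Suppose that none does, and put $\kappa=n^{2n}$.

We construct procedures $\mathrm{Eval}_i(v)$ that return the $\alpha_i$-class of the value of the subtree at $v$. The procedure $\mathrm{Eval}_m$ returns the sort.

For $i<m$, the procedure explores a growing prefix of the subtree. This prefix is a linear term whose variables stand for the unexplored subtrees. Restrict each variable to the $\alpha_{i+1}$-class of its actual subtree, and evaluate the term in $A/\alpha_i$. Since $\alpha_{i+1}/\alpha_i$ is minimal, Lemma 4 shows that the resulting function depends on at most $\kappa$ variables.

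The procedure keeps a queue of pointers to the subtrees for these variables. It stores the function's table in its finite control. Initially it calls $\mathrm{Eval}_{i+1}(v)$, puts $v$ in the queue, and takes the identity function on the returned class. It then repeats the following steps.

1. Delete every queue entry on which the table does not depend. If none remains, return the constant value of the table.
2. Remove the first node from the queue, read its label $\sigma$, and append its children.
3. Call $\mathrm{Eval}_{i+1}$ on each child. In the table, substitute $\sigma(y_1,\dots,y_r)$ for the removed variable, and restrict the $y_j$ to the returned classes.

The substitution is defined because $\alpha_{i+1}$ is a congruence. A deleted variable stays irrelevant under further substitutions. The actual values of the unexplored subtrees always lie in the table's domain, so the returned class is correct.

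Exploration is breadth-first. When the first node of a given depth is about to be expanded, all nodes of that depth that will ever be expanded are in the queue. So at most $\kappa$ nodes are expanded at each depth. Consequently $\mathrm{Eval}_0$ takes $O((h+1)^m)$ steps on trees of height $h$.

Calls have nesting depth at most $m$ and can be inlined. The result is a pointer flowchart with no equality tests.

*Proof of Theorem 2.* By Lemma 3, conditions 1 and 2 each imply condition 3. The construction proves the converse implications, and shows that it suffices to examine the quotients in one maximal chain.

Minimization takes polynomial time. So does finding the chain: in the current quotient, generate a congruence from each pair of distinct elements of one sort, and choose a minimal one. Finally, elements $a\neq b$ of a quotient $B$ form a snag exactly when $(b,a,a)$ belongs to the subalgebra of $B^3$ generated by $(b,a,b)$ and $(b,b,a)$. This too can be checked in polynomial time. ∎

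## 6 Synthesis of Flowcharts for Uninterpreted Folds

We now prove the main theorem.

**Theorem 3.** *Realizability of folds, as defined in Section 3, is decidable. A fold $F$ is realizable if and only if all its finite instances $F_M$ are. Moreover:*

1. *If $F$ is realizable, one can construct a flowchart for it that runs in time polynomial in the height of the input.*
2. *Otherwise there are a finite data model and inputs of height $O(h)$, for $h=1,2,\dots$, on which every algorithm for $F$ visits $\Omega(2^h)$ nodes.*

The synthesized flowchart replaces subtrees that contribute no data by fixed representatives, and evaluates the fold on what remains.

### 6.1 Dead Subtrees

A node $v$ is *live* in $t$ if $F(t)$ contains a key from the subtree at $v$. Otherwise it is *dead*. Ancestors of live nodes are live.

For a root context $C$ and a state $q$ of the sort of its hole, let $C[q]$ be the output term when the hole returns $q$ with fresh variables in its registers. A register is *used* if its variable occurs in $C[q]$. By our assumption on folds, every register contains a key from its subtree. Hence a node is live exactly when one of its registers is used.

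Define $C\langle q\rangle=C[q]$ if no register is used, and $C\langle q\rangle=\top$ otherwise. For states of the same sort, write

$$q\approx q'\quad\text{if}\quad C\langle q\rangle=C\langle q'\rangle\text{ for every root context }C.$$

We discard states that no tree reaches, and fix a representative tree for each $\approx$-class. *Pruning* a tree replaces each maximal dead subtree by the representative of its class.

**Lemma 5.** *Pruning does not change $F(t)$, and the inserted subtrees are dead. The relation $\approx$ is computable.*

*Proof.* Replace the subtrees one at a time. By the definition of $\approx$, each replacement preserves the output term and inserts a dead subtree. Since the term is unchanged, the other dead subtrees remain dead.

For computability we use a known theorem: equivalence of deterministic, possibly partial, top-down tree transducers with regular look-ahead is decidable [5, 8].

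Two terms over key variables are equal exactly when they are equal under every substitution of two fresh constants for those variables. We may therefore replace keys by two such constants, recorded in the labels.

For fixed $q$, the contexts that use no register form a regular language, since an automaton can track which registers depend on the hole. On this domain, $C\mapsto C[q]$ is computed by a transducer of the stated kind. It has an initial state and one state for each register index. Its look-ahead supplies the children's fold states and checks the domain. Now $q\approx q'$ holds exactly when the two transducers are equivalent. ∎

### 6.2 Two Finite Models

The model $M_1$ has universe $\{0,1\}$. Every function returns the disjunction of its arguments, and every constant is 0. Thus $F_{M_1}$ returns 1 exactly when $F(t)$ contains a key whose value is 1.

To define $M_2$, find by enumeration a separating context for each pair $q\not\approx q'$ of the same sort. Let $S$ be the finite set of all subterms of the terms $C\langle q\rangle\ne\top$, where $C$ is a chosen context and $q$ is any state of the right sort. The universe of $M_2$ is $S\cup\{\top\}$. A function symbol builds the corresponding term if that term lies in $S$, and returns $\top$ otherwise.

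Consider $C[t]$ for a chosen context $C$. Give each node $v$ of $C$ the key $\mathit{key}_v$ if this term lies in $S$. Give all other nodes, including those of $t$, the key $\top$. Terms of $S$ over the keys of $C$ evaluate to themselves, and $\top$ is absorbing. So if $t$ has state $q$, the result in $M_2$ is exactly $C\langle q\rangle$.

**Lemma 6.** *If $F_{M_1}$ and $F_{M_2}$ are realizable, flowcharts can perform the following operations in time polynomial in the height:*

1. *compute the $\approx$-class of the subtree at a given node;*
2. *test whether a given node is live;*
3. *find the parent of a live node other than the root.*

*Proof.* Let $P_1,P_2$ be the pointer flowcharts that Theorem 2 gives for the two instances.

For the first operation, simulate $P_2$ on $C[t]$ for each chosen context $C$ of the right sort. Here $t$ is the given subtree and the keys are as above. Positions in $C$ are stored in the finite control. The answers determine the class.

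For the second, simulate $P_1$ with key 1 on the subtree at the given node $v$ and key 0 elsewhere. Each simulated pointer carries a flag saying whether it is in that subtree. The flag is inherited through assignments and is set when the pointer equals $v$.

For the third, simulate $P_1$ with all keys 0. This run visits every live node $v$, because changing the keys in the subtree at $v$ to 1 changes the answer. The first visit to $v$ comes from an instruction $x:=\mathit{child}_i(y)$. Detect this instruction by comparing its result with $v$, and return the old value of $y$. ∎

### 6.3 Evaluating the Live Part

Give dead nodes *rank* 0. The rank of a live node $v$ is the least $j\ge1$ for which there is a downward path of live nodes, starting at $v$, such that every child off the path has rank below $j$. This is the Strahler number of the live subtree.

**Lemma 7.** *If $F_{M_1}$ is realizable, ranks are bounded by a number $N$ computable from $F$.*

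*Proof.* Annotate each live node with its state and its set of used registers. Let $N$ be the number of possible annotations. The used registers of a child are determined by those of its parent, the parent's label and the children's states.

Suppose a live node has two incomparable descendants with its own annotation. Write the tree as $C[p(t_1,t_2)]$, where these three nodes are the roots of $p(t_1,t_2)$, $t_1$ and $t_2$. Put $u_0=t_1$ and $u_{h+1}=p(u_h,u_h)$.

In $C[u_h]$, all $2^h$ copies of $t_1$ have that annotation, so they are live. The flowchart $P_1$ must visit all of them when every key is 0. But this tree has $O(h)$ distinct subtrees, which contradicts Lemma 2.

Thus the descendants of a live node $v$ that share its annotation form a chain. Take the path from $v$ to the lowest of them. Every subtree off this path contains fewer distinct annotations than the subtree at $v$. By induction, the rank of $v$ is at most the number of annotations in its subtree, and hence at most $N$. ∎

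*Proof of Theorem 3.* Construct $M_1$ and $M_2$, and apply Theorem 2 to both instances. If either is unrealizable, then so is $F$, and Lemma 3 gives the lower bound.

Suppose both are realizable. We define procedures $\mathrm{Val}_j(v)$ for $0\le j\le N$, where $v$ is the root or a child of a live node. Each procedure either fails or returns the state and registers at $v$ in the pruned tree.

If $v$ is dead, the procedure returns the state of its representative, with arbitrary register values. By Lemma 5 these values do not affect the final result. If $v$ is live and $j=0$, the procedure fails.

Otherwise it walks down from $v$, calling $\mathrm{Val}_{j-1}$ on the children of the current node.

- If two or more calls fail, it fails.
- If exactly one call fails, it moves to that child, which must be live.
- If no call fails, it applies the fold's rule at the current node. It then climbs back to $v$ using the parent operation. At each ancestor it recomputes the other children's values with $\mathrm{Val}_{j-1}$ and applies the fold's rule.

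By induction on $j$, the procedure halts and any value it returns is correct. It succeeds if $v$ has rank at most $j$, because every failing child then lies on the path that witnesses this rank.

By Lemma 7, $\mathrm{Val}_N$ succeeds at the root. Evaluating the output term then gives the result of $F$, by Lemma 5.

Each procedure has finitely many local variables, and the nesting depth is bounded, so the calls can be inlined. On a tree of height $h$, each invocation makes $O(h+1)$ calls to the previous procedure and to the operations of Lemma 6. The total time is polynomial in $h$.

Thus $F$ is realizable exactly when these two instances are, and in that case all its finite instances are. ∎

## 7 Related Work

Coherence was introduced by Mathur, Madhusudan and Viswanathan [9], and was extended to heap-manipulating programs on forests in [10]. The synthesis problem of Krogmeier et al. [7] is our starting point. It permits data equalities in specifications and does not require tree-shaped inputs, so our theorem does not subsume it. In our setting, the answer covers all iterative programs, with no variable bound or coherence assumption, and includes termination.

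Paterson and Hewitt [12] proved that recursion adds power and that linear recursion can be removed by recomputation. Strong [15] studied translations to flowcharts systematically. Walker and Strong [17] obtained a decidable structural approximation to the undecidable general problem. Section 6.3 combines the recomputation idea of [12] with the evaluation order familiar from register allocation [13].

Ben-Amram and Petersen [1] studied allocation-free programs on trees. They separated deterministic, nondeterministic and recursive programs in the absence of pointer equality. Our concern is to decide on which side a given specification falls, with pointer equality allowed. Lemma 2 follows the method of Cook and Rackoff [4], and Lemma 3 is a block-sensitivity argument in the sense of Nisan [11].

For algebras with one sort, condition 3 of Theorem 2 is *strong solvability* [6, Chapter 7]. In that case a bound of the kind in Lemma 4 also follows from tame congruence theory. We gave a direct proof, based on Simon's argument [14], that covers several sorts. Bojańczyk and Michalewski [3] proposed applying tame congruence theory to definability problems for tree languages. Theorem 2 is such an application: over a ranked alphabet, a regular tree language is recognized by a pointer flowchart exactly when its syntactic algebra is strongly solvable.

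## 8 Conclusions

We have shown that recursion removal is decidable for finite-control folds with uninterpreted functions whose registers always contain input keys. On read-only trees without parent pointers, such a fold can be computed with finitely many variables exactly when it can be computed in time polynomial in the height. When it cannot, a finite interpretation and a snag certify that it cannot.

Three extensions are not settled here. The first allows coherent folds that branch on computed data. The second allows accumulating parameters or unbounded ground terms in registers. The third allows arbitrary regular preconditions. Theorem 1 shows that this last extension is undecidable for coherent programs, but its proof does not apply to programs that may recompute.

## References

1. Ben-Amram, A.M., Petersen, H.: CONS-free programs with tree input. ICALP, 271–282 (1998)
2. Berger, R.: The undecidability of the domino problem. Memoirs of the AMS 66 (1966)
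3. Bojańczyk, M., Michalewski, H.: Some connections between universal algebra and logics for trees. arXiv:1703.04736 (2017)
4. Cook, S.A., Rackoff, C.W.: Space lower bounds for maze threadability on restricted machines. SIAM J. Comput. 9(3) (1980)
5. Ésik, Z.: Decidability results concerning tree transducers I. Acta Cybernetica 5 (1980)
6. Hobby, D., McKenzie, R.: The Structure of Finite Algebras. Contemporary Mathematics 76, AMS (1988)
7. Krogmeier, P., Mathur, U., Murali, A., Madhusudan, P., Viswanathan, M.: Decidable synthesis of programs with uninterpreted functions. CAV (2020). arXiv:1910.09744
8. Maneth, S.: A survey on decidable equivalence problems for tree transducers. Int. J. Found. Comput. Sci. 26(8) (2015)
9. Mathur, U., Madhusudan, P., Viswanathan, M.: Decidable verification of uninterpreted programs. POPL (2019)
10. Mathur, U., Murali, A., Krogmeier, P., Madhusudan, P., Viswanathan, M.: Deciding memory safety for single-pass heap-manipulating programs. POPL (2020)
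11. Nisan, N.: CREW PRAMs and decision trees. SIAM J. Comput. 20(6) (1991)
12. Paterson, M.S., Hewitt, C.E.: Comparative schematology. Project MAC Conference on Concurrent Systems and Parallel Computation (1970)
13. Sethi, R., Ullman, J.D.: The generation of optimal code for arithmetic expressions. J. ACM 17(4) (1970)
14. Simon, H.-U.: A tight Ω(log log n)-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. FCT (1983)
15. Strong, H.R.: Translating recursion equations into flow charts. J. Comput. Syst. Sci. 5(3) (1971)
16. Thatcher, J.W., Wright, J.B.: Generalized finite automata theory with an application to a decision problem of second-order logic. Math. Systems Theory 2 (1968)
17. Walker, S.A., Strong, H.R.: Characterizations of flowchartable recursions. J. Comput. Syst. Sci. 7(4) (1973)

## Appendix A. Proof of Theorem 1

It is undecidable whether a finite set of Wang tiles tiles the plane [2]. If it does not, then by compactness it fails to tile some finite square. We construct languages for which the required flowchart exists exactly when the plane cannot be tiled.

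### A.1 Reduction

An input is a nonempty list of *columns*, each starting with a *card*. Every card has a phase in $\mathbb Z_3$. There are two kinds of card.

- A *stop card* is a leaf carrying a bit vector, called its *share*.
- A *tile card* carries a tile and has one child, called its *lock*. A lock is a binary tree whose lowest nodes, the *tips*, each carry a steering bit, a bit vector and a child card.

Routes in a lock are defined as in Example 3. The successor of a tile card is the child of the tip where route 0 ends. Its share is the vector at the tip where route 1 ends.

The cards of a column are its first card and the successors that follow, numbered from 0. An input is *well formed* if, in every column, card 0 is a tile card, card $t$ has phase $t\bmod3$, and consecutive tiles match vertically.

A *witness* consists of cards from consecutive columns, one per column, in one of two forms:

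(a) two tile cards of equal phase whose tiles do not match horizontally;

(b) a stop card of phase $p$, together with a tile card of phase $p-1$ or $p$ from each adjacent column that exists.

The *kind* of a card is its phase together with its tile or the symbol "stop". The *pattern* of a witness is its sequence of kinds. A share has one bit for each possible pattern $w$ and each position $i$ in $w$. The *value* of a witness with pattern $w$ is the exclusive or, over all $i$, of bit $(w,i)$ in the share of its $i$-th card.

Let $L_\beta$ contain the well-formed inputs in which every witness has value $\beta$. Both languages are MSO-definable, and hence effectively regular.

### A.2 Correctness

**Suppose no $N\times N$ square can be tiled.** The flowchart loads the first cards of the first $2N$ columns, or of all columns if there are fewer. It *advances* a column by following route 0 to the next card.

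If there are fewer than $2N$ columns, it repeatedly advances all of them from left to right until a stop card appears. Otherwise, in round $t=1,\dots,N-1$, it advances columns $1,\dots,2N-t$ from left to right.

When a column advances to card $t$, its existing neighbors are at card $t$ or $t-1$. So the first stop card gives a witness of form (b). If no stop card appears, the first $N$ columns exhibit a horizontal mismatch in one of their first $N$ rows. This gives a witness of form (a).

The flowchart stops advancing as soon as its current cards contain a witness. It has not entered their locks, so it can read their shares and return the value of the witness. It tests no equalities and never computes a node twice. It is therefore coherent and single-pass.

**Suppose the plane can be tiled.** Fix a tiling and a single-pass flowchart with $k$ pointers. We build an input as the flowchart explores it.

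There are $k+1$ columns, and every lock is complete of height $k$. Tile card $t$ of column $j$ carries the tile at position $(j,t)$. All revealed bit vectors are zero. When the first tip of a lock is visited, we choose its steering bits by Lemma 1. The run therefore cannot both see a card's share and advance past it. Tips other than the end of route 0 receive arbitrary stop cards as children.

The *current* card of a column is its last visited card, or card 0 if none has been visited. When a column advances to card $t$, we make the new card a tile card if every neighbor's current card is a tile card numbered at least $t-1$. Otherwise we make it a stop card.

Let $\ell_j$ be the number of the last tile card reached in column $j$, initially 0. Our rule maintains $|\ell_j-\ell_{j+1}|\le1$.

No $\ell_j$ reaches $3k+2$. If one did, consider the earlier moment when it reached $k+1$. At that moment every column $i$ has $1\le\ell_i\le2k+1$, and later every column has $\ell_i\ge2k+2$. Thus all $k+1$ columns have been entered and contain unvisited nodes that are visited later. By (†), each contains a held node, which is impossible. Hence only finitely many nodes are revealed.

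Next, the run never sees all the shares of a witness. A card whose share is seen must be the final current card of its column.

- For form (a), adjacent final tile cards of equal phase have equal numbers, so their tiles match.
- For form (b), suppose card $t$ was made a stop card. At that moment, some neighbor was at a stop card or at tile card $t-2$. In the second case, that neighbor either stays at the wrong phase or advances to a stop card. In neither case can it supply the required share.

Complete the revealed part to a well-formed finite input. Choose the remaining steering bits arbitrarily, and end each unfinished column with a stop card. With all shares zero, this input belongs to $L_0$.

Now consider each pattern $w$ and column $j$ such that a witness with pattern $w$ begins in column $j$. There is a position $i$ for which no card of kind $w_i$ in column $j+i-1$ has had its share seen. Otherwise the seen cards would form a witness. Choose one such $i$, and set bit $(w,i)$ to 1 in the shares of all those cards.

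These changes do not interfere with one another, since bit $(w,i)$ in a given column concerns only one starting column. Every witness now has value 1, so the new input belongs to $L_1$. Only unvisited nodes were changed. The flowchart has the same run on both inputs, and cannot answer both correctly. ∎
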